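# SAMPLE QUANTILES UNDER LOG-CONCAVITY: UNIFORM IMPROVEMENT AND THE LOCAL ORDER OF DEFICIENCY

Claude

*Autonomous unpublished manuscript*

A quantile of fixed level is to be estimated, and the density is known only to be log-concave. For a given loss, such as squared error or a non-covering probability, we construct an equivariant estimator that needs no choice of bandwidth. It has smaller risk than the sample quantile at every log-concave density once the sample size $n$ exceeds a bound independent of the density.

At each fixed density, apart from the asymmetric Laplace densities with mode at the quantile, the improvement has the largest order that any estimator can guarantee on a shrinking neighbourhood of that density. For squared error it is worth order $n^{2/3}$ observations at a kink of the log-density, $n^{4/5}$ at a point of nonzero curvature, and $n$ if the log-density is linear near the quantile. In the Laplace case the relative improvement in squared error has order $n^{-1/2}$, which no translation-equivariant estimator can exceed. We also construct confidence intervals that keep their level over the whole model for large $n$ and, outside the Laplace case, are shortened by at least the corresponding order.

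*Key words and phrases.* Deficiency, log-concavity, adaptation, inadmissibility, order statistics.

## 1. Introduction

Smoothness of the density does not by itself make the sample quantile inefficient (Pfanzagl (1975)), but it leaves room for improvement at the next order. Reiss (1980) measured this room by the deficiency of Hodges and Lehmann (1970), the number of additional observations that the sample quantile needs to match a competitor.

Under a bound on the $k$th derivative of the density, $k=1,2,3$, Reiss obtained deficiencies of order $n^{2k/(2k+1)}$ from combinations of a few order statistics, and he conjectured this order for all $k$. For $k=1$ the bound had to be small. Indeed, he proved that at the Laplace distribution no translation-equivariant estimator raises the covering probabilities of the sample median by more than $O(n^{-1/2})$. Falk (1984) treated general kernel estimators, and Sheather and Marron (1990) studied the choice of bandwidth. Golubev and Levit (1996) developed a second-order minimax theory for distribution functions under integrated loss.

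These gains for quantiles depend on getting the smoothness right. An estimator designed for $k=2$ reaches over $n^{4/5}$ ranks. A kink of the density within this range can cause a bias of order $n^{-2/5}$, which exceeds the entire error of the sample quantile. One would like an estimator that never loses to the sample quantile and still gains, at each density, as much as that density permits.

We show that log-concavity makes this possible. To each log-concave density $f$ we attach a number $h_n(f)$, whose order lies between $n^{-1/3}$ and $1$ and is determined by the curvature of $\log f$ near the quantile. A second number $\kappa(f)\ge0$ vanishes only in the Laplace case. A single estimator lowers the standardized risk by at least
$$c\,\{n^{-1/2}+\kappa(f)^2h_n(f)\}$$
for all log-concave $f$ and all $n\ge n_0$, where $c$ and $n_0$ depend only on the level and the loss. Conversely, no estimator gains more than $Ch_n(f)$ throughout a small neighbourhood of $f$, even if it is designed for that neighbourhood. Thus all of Reiss's exponents are attained by one estimator, with no logarithmic loss.

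The closest work on log-concavity concerns first-order questions. Dümbgen and Rufibach (2009) showed that, under regularity conditions, the maximum likelihood estimator of the distribution function is within $o_p(n^{-1/2})$ of the empirical one. Kim, Guntuboyina and Samworth (2018) proved adaptation in density estimation. Laha (2021) and Wang and Gao (2026) estimate a centre of symmetry adaptively, the latter by quasimedians on dyadic scales. No symmetry is assumed here.

Several ideas are borrowed. A benchmark for each individual function under a convexity constraint was introduced by Cai, Low and Xia (2013) and Cai and Low (2015). Lee (1981) and Kelly (1989) showed that correcting violations of an order restriction improves the estimate of each normal mean. Multiscale statistics of spacings were used by Dümbgen and Walther (2008). Our lower bound combines the testing argument of Chazan, Zakai and Ziv (1975) with the trigonometric prior of Bickel (1981).

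Section 2 defines the estimator and Section 3 explains the results. They are proved in Sections 4 and 5, using the lemmas of Section 6. Section 7 lists limitations and open questions.

## 2. Notations and the model

Fix $q\in(0,1)$ and put $p=1-q$. Let $\mathcal L$ be the set of log-concave densities on $\mathbb R$. For $f\in\mathcal L$ let $F$ be the distribution function, $Q=F^{-1}$, $\ell=\log f$, and
$$\theta=\theta(f)=Q(q),\qquad \sigma=\sigma(f)=(pq)^{1/2}/f(\theta).$$
The observations $X_1,\dots,X_n$ are independent with density $f$ and have order statistics $Z_1<\dots<Z_n$. The sample quantile is $Z_r$ with $r=[nq]$. We write $\Phi,\varphi$ for the standard normal distribution function and density, and $x_\pm=\max(\pm x,0)$.

A *loss* is a nonzero measure $\mu$ on $(0,\infty)$ with $\int(1+t)^{-\beta}\mu(dt)<\infty$ for some $\beta>0$. The risk and the *gain* of an estimator $T$ are
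$$R_n(T,f)=\int P_f\{\sqrt n\,|T-\theta|>t\sigma\}\,\mu(dt),\qquad \Delta_n(T,f)=R_n(Z_r,f)-R_n(T,f).\tag{2.1}$$
A point mass gives Reiss's criterion. The choice $\mu(dt)=2t\,dt$ gives the squared error risk $nE(T-\theta)^2/\sigma^2$.

The function $z\mapsto\log\{-z^{-1}\log(2-e^z)\}=z+O(z^2)$ maps $(-\infty,\log2)$ increasingly onto $\mathbb R$. Let $\zeta$ be its inverse. Fix an absolute constant $\delta\in(0,1/100]$ such that $0.9\le\zeta'\le1.1$ on $[-3\delta,3\delta]$, and put $\eta=\delta pq/10$. For three adjacent intervals of lengths $S_1,S_2,S_3$ define
$$D(S_1,S_2,S_3)=\zeta(\log(S_1/S_2))+\zeta(\log(S_3/S_2)).\tag{2.2}$$
Let $\gamma_1$ be the number for which $e^{\gamma_1x}$ has equal integrals over the first two intervals, and define $\gamma_2$ likewise for the last two. Integration shows that the two terms of (2.2) are $S_2\gamma_1$ and $-S_2\gamma_2$. Hence $D$ measures the decrease of a fitted logarithmic slope.

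The two characteristics of $f$ are
$$h_n(f)=\sup\{x\in(0,\eta]:nx^3\omega(x)^2\le1\},\qquad \omega(x)=\frac{\ell'(Q(q-x)-)-\ell'(Q(q+x)+)}{f(\theta)},\tag{2.3}$$
$$\kappa(f)=f(\theta)\big\{2[Q(1-p/2)-Q(q/2)]-[Q(1-p/4)-Q(q/4)]\big\}.\tag{2.4}$$
By Lemma 6.1, $\kappa(f)\ge0$. Equality holds exactly when, up to location and scale, $f(x)=e^{x/q}$ for $x<0$ and $f(x)=e^{-x/p}$ for $x\ge 0$. We call this the *Laplace case*.

Let $M$ be the set of powers of $2$ in $[\sqrt n,\eta n]$, and let $m_0=\min M$. For $m\in M$ put
$$S_i=Z_{r+(i-2)m}-Z_{r+(i-3)m}\quad(i=1,\dots,4),\qquad D_m^-=D(S_1,S_2,S_3),\quad D_m^+=D(S_2,S_3,S_4).$$
With $\psi(x)=\min(x_-,1)$, let
$$\begin{aligned}
B&=Z_{r-m_0}-2Z_r+Z_{r+m_0},\\
K&=\big\{2(Z_{[n(1-p/2)]}-Z_{[nq/2]})-(Z_{[n(1-p/4)]}-Z_{[nq/4]})\big\}_+,\\
H&=\sum_{m\in M}\frac mn\{\psi(D_m^+)-\psi(D_m^-)\}.
\end{aligned}$$
For a constant $\lambda\in(0,1]$ our estimator is
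$$T_n=Z_r+\lambda B+\lambda^2KH.\tag{2.5}$$
It is equivariant under changes of location and scale and uses $O(\log n)$ order statistics. We shall also need
$$\hat\sigma=(pq)^{1/2}\frac{n}{2m_0}(Z_{r+m_0}-Z_{r-m_0})$$
and the neighbourhoods
$$\mathcal N_n(f)=\{g\in\mathcal L:e^{-\rho}f\le g\le e^{\rho}f\},\qquad \rho=\eta\,(nh_n(f))^{-1/2}.\tag{2.6}$$

The following conventions apply in all proofs. By equivariance we assume $\theta=0$ and $f(0)=1$, so that $\sigma=(pq)^{1/2}$. Positive constants $c,C$ depend only on $q$ unless otherwise stated. All $O$- and $o$-terms, and the phrase "$n$ large", are uniform in $f$. An event is *negligible* if its probability is $O(n^{-k})$ for every $k$. We abbreviate
$$h=h_n(f),\quad \kappa=\kappa(f),\quad \bar\kappa=\max(\kappa,n^{-1/4}),\quad \underline\kappa=\kappa1_{\{\kappa\ge n^{-1/4}\}},\quad L=n^{1/50}.$$

Write $Z_i=Q(U_i)$ with uniform order statistics $U_i$. Let $V$ consist of the ratios $U_i/U_r$, $i<r$, and $(1-U_i)/(1-U_r)$, $i>r$. The two groups are independent ordered uniform samples, and they are independent of $U_r$. Put $Y=\sqrt nZ_r/\sigma$, $u(y)=F(\sigma y/\sqrt n)$ and
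$$U_i(y)=u(y)\frac{U_i}{U_r}\quad(i\le r),\qquad U_i(y)=1-(1-u(y))\frac{1-U_i}{1-U_r}\quad(i\ge r).\tag{2.7}$$
For any statistic $S$, let $S(y)$ be its value at the sample $Q(U_1(y)),\dots,Q(U_n(y))$. Then $S=S(Y)$, and the random function $S(\cdot)$ depends only on $V$. It is therefore independent of $Y$.

## 3. Discussion of the results

**A. *The size of the gain.*** Fix a loss and a sufficiently small $\lambda$. By Theorem 4.1, $\Delta_n(T_n,f)>0$ for all $f\in\mathcal L$ once $n$ is large. The sample quantile is then inadmissible in $\mathcal L$.

For squared error, $R_n(Z_r,f)=1+O(n^{-1/2})$. The sample quantile therefore needs at least $n\Delta_n-O(\sqrt n)$ further observations to catch up. Outside the Laplace case its deficiency is thus at least of order $nh_n(f)$, and (2.3) gives the following values for fixed $f$.

| Behaviour of $\log f$ at $\theta$ | Examples | Order of $nh_n(f)$ |
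|---|---|---|
| kink | $f\propto e^{-\lvert x\rvert-x^2}$, median | $n^{2/3}$ |
| continuous nonzero second derivative | normal, logistic; every $q$ | $n^{4/5}$ |
| $\omega(x)\asymp x^{k-1}$, real $k>1$ | $f\propto e^{-\lvert x\rvert^k}$, median | $n^{2k/(2k+1)}$ |
| linear near $\theta$ | uniform, exponential; every $q$ | $n$ |

A monotone function is differentiable almost everywhere. Hence for *every* $f\in\mathcal L$ and almost every $q$ we have $\omega(x)=O(x)$, and the deficiency is at least of order $n^{4/5}$.

In the last row the gain is of first order: $\limsup nE(T_n-\theta)^2<\sigma^2$. This is compatible with Pfanzagl's theorem, whose neighbourhoods contain densities that are not log-concave.

**B. *Optimality.*** A constant estimator has risk zero at a single density, so optimality has to be formulated locally. Corollary 4.10 shows that, if $\kappa(f)>0$, the best gain that can be guaranteed on $\mathcal N_n(f)$ has exact order $h_n(f)$, and that $T_n$ attains this order. In this local sense a first-order gain is possible if and only if $\log f$ is linear near $\theta$, since $h_n(f)\to0$ otherwise.

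**C. *The mechanism.*** By (2.7), increasing $Z_r$ with $V$ fixed stretches the sample on the left and compresses it on the right. This imitates an upward jump of the density, which log-concavity forbids. The statistics $D_m^\pm$ register the jump, and $H$ moves the estimator back.

Two facts make the correction safe. First, outside a negligible event, $H(y)$ is monotone in $y$ on the relevant range. Second, at scales $m/n\gg h_n(f)$ the true curvature makes $D_m^\pm$ positive, so these scales drop out by themselves.

The response of $D_m^\pm$ to a displacement of $Z_r$ can degenerate near the Laplace case. This is Reiss's obstruction, and it is the reason for the factor $K$. The quasiquantile term $B$ pays for the error in estimating $\kappa$.

**D. *Confidence intervals.*** The usual distribution-free interval has expected length $2t\sigma n^{-1/2}(1+O(n^{-1/2}))$, where $t=\Phi^{-1}(1-\alpha/2)$. To shorten it one must estimate the gain as well as achieve it. Theorem 5.1 does this by counting the observed violations of log-concavity with suitable weights.

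## 4. Estimators

**THEOREM 4.1.** *There are constants $c,\lambda_0>0$ and, for every $\beta>0$, a constant $C_\beta$ with the following property. Let $0<\lambda\le\lambda_0$, $n\ge n_0(q,\lambda,\beta)$ and $\Gamma=\lambda n^{-1/2}+\lambda^2\kappa(f)^2h_n(f)$. Then for all $f\in\mathcal L$ and $t>0$,*
$$P_f\Big\{|T_n-\theta|\le\frac{t\sigma}{\sqrt n}\Big\}-P_f\Big\{|Z_r-\theta|\le\frac{t\sigma}{\sqrt n}\Big\}\ge\Gamma\Big\{c\min(t,1)^2\varphi(t)-\frac{C_\beta\lambda}{(1+t)^\beta}\Big\}.\tag{4.2}$$
*Consequently, for every loss $\mu$ and every $0<\lambda\le\lambda_1(q,\mu)$ there are $c_1>0$ and $n_1$, depending only on $q,\mu,\lambda$, such that*
$$\Delta_n(T_n,f)\ge c_1\{n^{-1/2}+\kappa(f)^2h_n(f)\}\qquad\text{for all }f\in\mathcal L,\ n\ge n_1.\tag{4.3}$$

**PROOF.** We have $\sqrt nT_n/\sigma=Y+G(Y)$, where
$$G(y)=\sigma^{-1}\sqrt n\,\{\lambda B(y)+\lambda^2K(y)H(y)\}.$$
Take $W$, $\Omega$ and $\xi_m^\pm$ from Lemma 6.5, and work on $\Omega$ with $|y|\le2L$. By part (c) of that lemma,
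$$\sqrt nH(y)=\sum_{m\in M}(m/n)^{1/2}\{(\xi_m^+(y))_--(\xi_m^-(y))_-\}.$$
Each summand is nonincreasing and has Lipschitz constant at most $Cm/n$. Summing geometric series and using (d), we get, almost everywhere,
$$0\le-\sqrt nH'(y)\le C\min\{h(W+|y|),1\},\qquad \sqrt n|H(y)|\le C\sqrt h\,(W+|y|)^2.$$
Also $|H|\le1$. With (a) and (b) it follows that, for $\tau=C(\lambda n^{-1/4}+\lambda^2\bar\kappa\sqrt h)$,
$$|G(0)|\le\tau W^2,\qquad |G'(y)|\le\min\{\tau(W+|y|)^2,\,C\lambda\}.\tag{4.4}$$
Here $\tau\le C\lambda$ and $\tau^2\le C\lambda\Gamma$.

For $0<t\le L$ write
$$\begin{aligned}K(-t)H(-t)-K(t)H(t)={}&K(-t)\{H(-t)-H(0)\}+K(t)\{H(0)-H(t)\}\\&+\{K(-t)-K(t)\}H(0).\end{aligned}$$
The first two terms are nonnegative, and the third is at most $CtW^2/n$ in absolute value. On the event in (e), $\xi_{m_*}^-$ is negative on $[0,t]$. By (b) and (c), the second term is then at least $c\underline\kappa^2ht/\sqrt n$. Using (a) and $\kappa^2\le\underline\kappa^2+n^{-1/2}$, we obtain
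$$E1_\Omega\{G(-t)-G(t)\}\ge c\,\Gamma\min(t,1)^2-C\lambda\Gamma t.\tag{4.5}$$
For small $\lambda$ and large $n$, Lemma 6.8 applies with $G_+=G_-=G$. This proves (4.2) for $t\le L$.

On $\Omega\cap\{|Y|\le L/2\}$, (4.4) gives $|Y+G(Y)|<L$ for small $\lambda$. Hence $\{\sqrt n|T_n|>L\sigma\}$ is negligible. Since $|T_n|\le C\max_i|X_i|$, Lemma 6.1(iii) and Markov's inequality give
$$P\{\sqrt n|T_n|>t\sigma\}\le n^{-1}(1+t)^{-\beta}\qquad(t>L)$$
for large $n$. For such $t$ and $n$ we also have $c\varphi(t)\le\lambda(1+t)^{-\beta}$ and $n^{-1}\le\lambda\Gamma$. Thus (4.2) holds for $t>L$ if $C_\beta\ge2$.

Finally, integrate (4.2) with respect to $\mu$. For small $\lambda$ the negative term is at most half the positive one, which gives (4.3). □

**THEOREM 4.6.** (i) *For every loss $\mu$ there are $C_2$ and $n_2$, depending only on $q$ and $\mu$, such that for all $n\ge n_2$, all $f\in\mathcal L$ and every estimator $T$,*
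$$\inf_{g\in\mathcal N_n(f)}\Delta_n(T,g)\le C_2h_n(f).$$
(ii) *In the Laplace case and for squared error, $\Delta_n(T,f)\le Cn^{-1/2}$ for large $n$ and every translation-equivariant $T$.*

**PROOF.** (i) By Lemma 6.4 the gain is bounded above. We may therefore assume that $h$ is below any prescribed constant, and in particular that $h<\eta$.

I. *A log-concave exponential family.* Let $x_1=Q(q-h)$ and $x_2=Q(q+h)$. Replace $\ell'$ on $(x_1,x_2)$ by the constant $\ell'(x_1-)$, or by the constant $\ell'(x_2+)$, and integrate. This gives concave functions $\ell_1,\ell_2$ on the support of $f$.

The differences $\ell_i-\ell$ are monotone, and constant on each side of $[x_1,x_2]$. By (6.2), their total variations add up to
$$(x_2-x_1)\,\omega(h)\ge2e^{-\delta}(nh)^{-1/2}.$$
One of them is therefore of the form $\rho'\chi+\text{const}$, where $\rho'\ge\rho$ and $\chi$ passes monotonically between $0$ and $1$ on $[x_1,x_2]$. We treat increasing $\chi$; the other case is its mirror image.

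For $0\le s\le\rho$ let $f_s$ be the density proportional to $fe^{s\chi}$. Up to a constant, $\log f_s$ is a convex combination of $\ell$ and $\ell_i$. Hence $f_s\in\mathcal N_n(f)$.

Write $\theta_s=\theta(f_s)$, $\sigma_s=\sigma(f_s)$ and $v_s=\operatorname{Var}_s\chi(X_1)$. Since $\rho\le h/200$, we have $\theta_s\in(x_1,x_2)$ and $f_s(\theta_s)=1+O(h)$. Moreover, $\chi$ equals the indicator of $(\theta_s,\infty)$ outside a set of probability $O(h)$. Differentiating the equation that defines $\theta_s$ gives
$$f_s(\theta_s)\frac{d\theta_s}{ds}=\operatorname{Cov}_s(\chi(X_1),1_{\{X_1>\theta_s\}}).$$
Therefore
$$\frac{d\theta_s}{ds}=pq+O(h),\qquad v_s=pq+O(h),\qquad\sigma_s^2=pq+O(h).\tag{4.7}$$

II. *An inequality.* For $A_1,A_2\ge0$, $t>0$ and $z\in[-\infty,\infty]$,
$$A_1\Phi(-t-z)+A_2\Phi(-t+z)\ge(A_1+A_2)\Phi(-t)-C(\sqrt{A_1}-\sqrt{A_2})^2\varphi(t)/t.\tag{4.8}$$
By symmetry and continuity it suffices to take $A_1\ge A_2>0$. The left side is smallest at $z_0=(2t)^{-1}\log(A_1/A_2)$. Its decrease from $0$ to $z_0$ is
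$$\int_0^{z_0}\{A_1\varphi(x+t)-A_2\varphi(x-t)\}\,dx\le(A_1-A_2)\int_0^{z_0}\varphi(x+t)\,dx\le(A_1-A_2)\varphi(t)\min(z_0,1/t).$$
Now use $z_0$ if $A_1\le2A_2$, and $1/t$ otherwise.

III. *The average risk.* Let $w(s)=(2/\rho)\sin^2(\pi s/\rho)$ on $[0,\rho]$ and $w=0$ elsewhere. Fix $0<t\le\log n$ and put $d=2t(1+C'h)(npq)^{-1/2}$. Let $P^+(s)$ and $P^-(s)$ be the probabilities under $f_s$ that $T$ lies above and below the interval $\theta_s\pm t\sigma_s/\sqrt n$.

Suppose that $s,s+d\in[0,\rho]$. If $C'$ is large enough, (4.7) shows that the two corresponding intervals are disjoint. Hence some test of $f_s$ against $f_{s+d}$ has error probabilities at most $P^+(s)$ and $P^-(s+d)$.

By the Neyman–Pearson lemma, a weighted sum of error probabilities is minimized by a threshold test on $\sum\chi(X_i)$. The two means of this sum differ by $n\int_s^{s+d}v_x\,dx$. This is at most $2t'(nv_s)^{1/2}$, where $t'=t(1+Ch)$. The ratio of its two variances is $1+O(d)$. The Berry–Esseen theorem and (4.8) give
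$$\begin{aligned}w(s)P^+(s)+w(s+d)P^-(s+d)\ge{}&\{w(s)+w(s+d)\}\{\Phi(-t')-C(1+t)n^{-1/2}\}\\&-C\big(\sqrt{w(s+d)}-\sqrt{w(s)}\big)^2\varphi(t')/t'.\end{aligned}$$
If one of the weights vanishes, the right side is nonpositive by (4.8). The inequality thus holds for all real $s$.

Integrate over $s$ and use $\int(\sqrt{w(s+d)}-\sqrt{w(s)})^2ds\le\pi^2d^2/\rho^2\le Ct^2h$. The result is
$$\int w(P^++P^-)\,ds\ge2\Phi(-t)-Cht\varphi(t)-C(1+t)n^{-1/2}.\tag{4.9}$$
Now integrate over $t\le\log n$ with respect to $\mu$. Since $h\ge cn^{-1/3}$, both the last term of (4.9) and $\int_{t>\log n}\Phi(-t)\,d\mu$ contribute $o(h)$. Lemma 6.4 then yields $\int\Delta_n(T,f_s)w(s)\,ds\le C_2h$, which proves (i).

(ii) Here $\ell$ is Lipschitz and the Fisher information for location is $1/q+1/p=\sigma^{-2}$. An equivariant estimator with finite risk has constant bias, so the Cramér–Rao inequality gives $R_n(T,f)\ge1$. Lemma 6.4 completes the proof. □

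**COROLLARY 4.10.** *Let $\mu$ and $\lambda$ be as in* (4.3), *and let $\kappa_0>0$. There are $c_3>0$ and $n_3$, depending only on $q,\mu,\lambda,\kappa_0$, such that for $n\ge n_3$ and all $f\in\mathcal L$ with $\kappa(f)\ge\kappa_0$,*
$$c_3h_n(f)\le\inf_{g\in\mathcal N_n(f)}\Delta_n(T_n,g)\le\sup_T\inf_{g\in\mathcal N_n(f)}\Delta_n(T,g)\le C_2h_n(f).$$

**PROOF.** Combine (4.3), Lemma 6.9 and Theorem 4.6(i). □

## 5. Confidence intervals

Fix $\alpha\in(0,1)$ and $t=\Phi^{-1}(1-\alpha/2)$. In this section constants may depend on $\alpha$. Put
$$N=\lambda^3\Big(\frac K{\hat\sigma}\Big)^2\sum_{m\in M}\frac mn\,\psi(\sqrt mD_m^-),\qquad \Lambda_n=\frac{t\hat\sigma}{\sqrt n}\Big(1+\frac1{\lambda\sqrt n}-N\Big)_+.$$

**THEOREM 5.1.** *For every $0<\lambda\le\lambda_2(q,\alpha)$ there are positive $c_4,C_4,n_4$, depending only on $q,\alpha,\lambda$, such that for all $n\ge n_4$ and $f\in\mathcal L$,*
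$$P_f\{T_n-\Lambda_n\le\theta\le T_n+\Lambda_n\}\ge1-\alpha,\tag{5.2}$$
$$E_f\Lambda_n\le\frac{t\sigma}{\sqrt n}\big\{1-c_4\kappa(f)^2h_n(f)+C_4n^{-1/2}\big\}.\tag{5.3}$$

**PROOF.** On $\Omega$ and for $|y|\le2L$, parts (b), (c), (d) and (f) of Lemma 6.5 give
$$N(y)+|N'(y)|\le C\lambda^3\bar\kappa^2\min\{h(W+|y|),1\}.$$
In particular $N(y)<1$ for small $\lambda$. Put $\Theta(y)=\sqrt n\Lambda_n(y)/\sigma-t$ and $G_\pm=G\mp\Theta$. The event in (5.2) is
$$\{Y+G_-(Y)\ge-t,\ Y+G_+(Y)\le t\}.$$

By (4.4) and (f), Lemma 6.8 applies for small $\lambda$ and large $n$, now with $\tau=C(n^{-1/4}+\lambda^2\bar\kappa\sqrt h)$. Here $\tau^2\le C(n^{-1/2}+\lambda\Gamma)$. Again by (f),
$$E1_\Omega\Theta(\pm t)\ge(c\lambda^{-1}-C)n^{-1/2}-C\lambda\Gamma.$$
By (4.5) and Lemma 6.4, the probability in (5.2) is therefore at least
$$1-\alpha+(c-C\lambda)\Gamma+(c\lambda^{-1}-C)n^{-1/2}.$$
This proves (5.2) for small $\lambda$.

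For (5.3), Lemma 6.1(iii) allows us to restrict the expectation to $\Omega\cap\{|Y|\le2L\}$. On this set $\hat\sigma/\sigma$ has expectation $1+O(n^{-1/2})$ by (f), and $N\ge0$. The intersection of the event in (e) with $\{0\le Y\le1\}$ has probability at least $c$, by independence. On it $\xi_{m_*}^-(Y)\le-1$, so that $\hat\sigma N\ge c\lambda^3\underline\kappa^2h$. Since $\underline\kappa^2\ge\kappa^2-n^{-1/2}$, (5.3) follows. □

## 6. Auxiliary results

Let $I(u)=f(Q(u))$, so that $Q'=1/I$ and $I(q)=1$. The right derivative $I'=\ell'\circ Q$ is nonincreasing. Thus $I$ is concave, $\nu=-dI'$ is a measure on $(0,1)$, and $\omega(x)=\nu[q-x,q+x]$. Put
$$a(u)=I(u)-uI'(u),\qquad b(u)=I(u)+(1-u)I'(u),\qquad J=[q-5\eta,q+5\eta].$$

**LEMMA 6.1.** (i) *The functions $a,b$ are nonnegative, $a$ is nondecreasing, $b$ is nonincreasing, and $\max\{a(q),b(q)\}\ge1$. On $[q/8,1-p/8]$ the functions $I$, $1/I$ and $|I'|$ are at most $C$. On $J$ we have $|(\log I)'|\le2/(pq)$ and $|\log I|\le\delta$. For large $n$,*
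$$nh^3\ge(pq/5)^2,\qquad\rho\le h/200,\qquad\text{and}\quad nh^3\omega(h)^2\ge1\ \text{ if }h<\eta.\tag{6.2}$$

(ii) *We have $0\le\kappa\le C$, with $\kappa=0$ exactly in the Laplace case. If $v<u<v'$ lie in $J$, the mean of $a$ over $[v,u]$ plus the mean of $b$ over $[u,v']$ is at least $c\kappa-C|u-q|$.*

(iii) *If $A$ is negligible, then $E1_A\max_i|X_i|^\beta=O(n^{-k})$ for all $\beta,k>0$.*

**PROOF.** (i) The numbers $a(u),b(u)$ are the values at $0$ and $1$ of a tangent to the positive concave function $I$, so they are nonnegative. Further, $da=u\,d\nu$, $db=-(1-u)\,d\nu$ and $pa(q)+qb(q)=1$.

Nonnegativity gives $|(\log I)'(u)|\le1/\min(u,1-u)$, and hence the bounds on $I$. In particular $\omega(\eta)\le5/(pq)$, which gives the first two parts of (6.2). The third follows from the right continuity of $\omega$.

(ii) Since $(u/I)'=a/I^2$,
$$\kappa_l:=Q(q)-2Q(q/2)+Q(q/4)=\int_{q/4}^{q/2}\frac1u\int_u^{2u}\frac{a(x)}{I(x)^2}\,dx\,du.$$
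Thus $0\le\kappa_l\le C\int_{q/4}^qa$. By monotonicity, $\kappa_l=0$ exactly when $a=0$ on $(0,q)$, that is, when $I(u)=u/q$ there. The mean of $a$ over $[v,u]$ is at least its mean over $[q/4,u]$, and so at least $c\kappa_l-C|u-q|$. The same argument applies to $b$ and
$$\kappa-\kappa_l=2Q(1-p/2)-Q(q)-Q(1-p/4).$$

(iii) Concavity gives $I(u)\ge\min\{u/q,(1-u)/p\}$, so $|Q(u)|\le-\log(u(1-u))$. Each moment of $X_1$ is therefore bounded uniformly in $f$. Now apply the Cauchy–Schwarz inequality. □

**LEMMA 6.3.** *Let $u_i=u_0+ix\in J$ for $i=0,\dots,3$, where $x>0$, and let $S_i=Q(u_i)-Q(u_{i-1})$. Then*
$$cx\,\nu[u_0+x/2,\,u_3-x/2]\le D(S_1,S_2,S_3)\le Cx\,\nu[u_0,u_3].$$

**PROOF.** Recall that $D=S_2(\gamma_1-\gamma_2)$. We have $|\log(S_i/x)|\le\delta$, and hence $|\gamma_1|S_i\le3\delta$. So $g=\log I-\gamma_1Q$ oscillates by at most $5\delta$ on each of the cells $[u_0,u_1]$ and $[u_1,u_2]$.

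The integrals of $e^{-sg}$ over these two cells agree for $s=0$. They also agree for $s=1$, by the definition of $\gamma_1$. Apply Rolle's theorem to the logarithm of their ratio. For some $s\in(0,1)$, the function $g$ has the same mean under the two distributions with densities proportional to $e^{-sg}$ on the respective cells. If $\Pi_1,\Pi_2$ are their distribution functions, integration by parts gives
$$\int(I'-\gamma_1)\frac{\Pi_1-\Pi_2}{I}\,du=0.$$
Thus $\gamma_1=\int I'\,d\Psi_1$, where $\Psi_1$ is a distribution function with density proportional to $(\Pi_1-\Pi_2)/I$. This density is within factors $e^{\pm12\delta}$ of the symmetric triangular density on $[u_0,u_2]$.

In the same way $\gamma_2=\int I'\,d\Psi_2$, with $\Psi_2$ on $[u_1,u_3]$. Consequently
$$\gamma_1-\gamma_2=\int(\Psi_1-\Psi_2)\,d\nu.$$
The integrand is at most $1$ and vanishes outside $[u_0,u_3]$. On the middle cell it is at least $1-e^{12\delta}/2$. On the outer cells it is nonnegative, and on their inner halves it is at least $e^{-12\delta}/8$. □

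**LEMMA 6.4.** *The event $\{|Y|>L/2\}$ is negligible. On $[-2L,2L]$ the density $f_Y$ of $Y$ is absolutely continuous, and*
$$f_Y(y)=\varphi(y)\{1+O((1+|y|^3)n^{-1/2})\},\qquad|f_Y'(y)|\le C(1+|y|)\varphi(y).$$
*For every loss, $R_n(Z_r,f)=2\int\Phi(-t)\,\mu(dt)+O(n^{-1/2})$.*

**PROOF.** The first claim follows from Hoeffding's inequality. The density is proportional to $u^{r-1}(1-u)^{n-r}u'$ with $u=u(y)$. By Lemma 6.1(i),
$$u'(y)=\sigma n^{-1/2}\{1+O(|y|n^{-1/2})\},\qquad(\log u')'=O(n^{-1/2}).$$
Hence, almost everywhere,
$$(\log f_Y)'(y)=\frac{r-1-(n-1)u}{u(1-u)}u'+O(n^{-1/2})=-y+O((1+y^2)n^{-1/2}).$$
Integration and normalization give the two estimates. They imply
$$P\{|Y|>t\}=2\Phi(-t)+O(n^{-1/2}(1+t)^{-\beta})\qquad(t\le L).$$
For $t>L$ the same bound follows from Lemma 6.1(iii) and Markov's inequality. □

**LEMMA 6.5.** *There is a function $W\ge1$ of $V$, each of whose moments is bounded uniformly in $n$ and $f$, with the following properties for large $n$. The pathwise statements hold on $\Omega=\{W^2\le L\}$ for $|y|\le2L$, where all the functions involved are Lipschitz. Bounds on derivatives hold almost everywhere.*

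(a) *$|B(0)|\le CWn^{-3/4}$ and $|B'(y)|\le C/n$. For $0<t\le2L$, $B(-t)-B(t)\ge c\min(t,1)^2/n$.*

(b) *$\underline\kappa/2\le K(y)\le2\bar\kappa$ and $|K'(y)|\le Cn^{-1/2}$.*

(c) *$|D_m^\pm(y)|<1$, and $\xi_m^\pm=\sqrt mD_m^\pm$ satisfies $c\underline\kappa(m/n)^{1/2}\le\pm(\xi_m^\pm)'(y)\le C(m/n)^{1/2}$.*

(d) *If $\xi_m^+(y)\le0$ or $\xi_m^-(y)\le0$, then $m/n\le Ch(W+|y|)$. Moreover, $\sqrt n|H(0)|\le C\sqrt h\,W^2$.*

(e) *For some nonrandom $m_*\in M$ with $m_*>nh/8$, the event $\Omega\cap\{\xi_{m_*}^-(0)\le-1\}$ has probability at least $c$.*

(f) *$|\hat\sigma(0)-\sigma|\le CWn^{-1/4}$, $|\hat\sigma'(y)|\le Cn^{-1/2}$, and $E1_\Omega\hat\sigma(0)=\sigma+O(n^{-1/2})$.*

**PROOF.** I. *Definition of $W$.* For $m\in M$ and $i=1,\dots,4$ consider the cells
$$A_i(y)=[U_{r+(i-3)m}(y),\,U_{r+(i-2)m}(y)],\qquad \varepsilon_{m,i}=\sqrt m\,\{(n/m)|A_i(0)|-1\}.$$
Let $\|\varepsilon_m\|=\max_i|\varepsilon_{m,i}|$. The length $|A_i(0)|$ is $q$ times a Beta$(m,r-m)$ variable for $i=1,2$, and $p$ times a Beta$(m,n+1-r-m)$ variable for $i=3,4$. In particular $E\varepsilon_{m,i}=O(\sqrt m/n)$.

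Represent uniform spacings as normalized independent exponential variables. This shows that each moment of $\varepsilon_{m,i}$ is uniformly bounded. It also shows that $\varepsilon_m$ is asymptotically centred normal along every sequence with $m/n\to x\in[0,\eta]$. The limiting covariance matrix is block diagonal, with the nonsingular $2\times2$ blocks $\mathrm{Id}-(x/q)\mathbf 1\mathbf 1^\top$ and $\mathrm{Id}-(x/p)\mathbf 1\mathbf 1^\top$.

Let $m_*$ be the element of $M$ in $(nh/8,nh/4]$, which exists by (6.2). Write $m=2^jm_*$ with $j\in\mathbb Z$, and put
$$W=1+\|\varepsilon_{m_0}\|+\max_{m\in M}\frac{\|\varepsilon_m\|}{1+|j|}+\sqrt n\sum_i|U_i(0)-i/n|,$$
where the sum runs over the four indices in $K$. The moments of $W$ are bounded because $\sum_j(1+|j|)^{-k}<\infty$ for $k\ge2$. Hence $\Omega^c$ is negligible.

On $\Omega$, all cells lie in $J$ and have length $(m/n)(1+o(1))$, uniformly in $m$ and $|y|\le2L$. The arguments of $\zeta$ in $D_m^\pm(y)$ therefore lie in $[-3\delta,3\delta]$, and $|D_m^\pm|<1$.

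The four points $U_i(y)$ used in $K$ stay in $[q/8,1-p/8]$ and have derivatives $O(n^{-1/2})$. Thus $|K'|\le Cn^{-1/2}$ and $K(y)=\kappa+O(Ln^{-1/2})$, which gives (b).

II. *Dependence on $y$.* Differentiate with respect to $u=u(y)$, noting that $u'\asymp n^{-1/2}$. By (2.7) and the identities $(u/I)'=a/I^2$ and $((1-u)/I)'=-b/I^2$,
$$\frac{dS_i}{du}=\frac1u\int_{A_i}\frac a{I^2}\quad(i=1,2),\qquad\frac{dS_i}{du}=-\frac1{1-u}\int_{A_i}\frac b{I^2}\quad(i=3,4).\tag{6.6}$$
Put $v_i=|d\log S_i/du|$. Up to factors $e^{\pm3\delta}$, this is the mean of $a$ over $A_i$ divided by $u$ for $i=1,2$, and the mean of $b$ divided by $1-u$ for $i=3,4$. Lemma 6.1 and $|u-q|=o(n^{-1/4})$ give
$$v_i\le C,\qquad v_1\le e^{6\delta}v_2,\qquad v_4\le e^{6\delta}v_3,\qquad v_2+v_3\ge c\underline\kappa.$$
It follows that
$$\frac{dD_m^-}{du}\le1.1(e^{6\delta}-1)v_2-0.9(v_2+v_3)\le-\tfrac12(v_2+v_3).$$
Likewise $dD_m^+/du\ge\frac12(v_2+v_3)$. Both derivatives are bounded, so (c) holds.

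Now take $m=m_0$. For $i=2,3$ we have
$$S_i(0)=\frac{m_0}n\{1+m_0^{-1/2}\varepsilon_{m_0,i}+O(n^{-1/2})\},\qquad|S_i'(y)|\le C/n.$$
This gives (f) and the first two claims of (a). Further, $B=S_3-S_2$, so $-B'(y)\ge c(v_2+v_3)/n$. If $a(q)\ge1$, then for $y>0$ we have $a\ge1$ on a fraction at least $c\min(y,1)$ of $A_2(y)$. Hence $v_2\ge c\min(y,1)$. Otherwise $b(q)\ge1$, and $v_3\ge c\min(|y|,1)$ for $y<0$. Integration completes (a).

III. *The values at $y=0$.* Let $S_i^\circ$ and $d_m^\pm$ be the values of $S_i$ and $\xi_m^\pm$ when the cell endpoints are replaced by $q+km/n$, $k=-2,\dots,2$. Each endpoint moves by at most $2\eta\|\varepsilon_m\|/\sqrt m$. The logarithm of the mean of $1/I$ over a cell therefore changes by at most $0.4\,\delta\|\varepsilon_m\|/\sqrt m$.

Hence $e_i=\sqrt m\log(S_i(0)/S_i^\circ)$ satisfies $|e_i-\varepsilon_{m,i}|\le\delta\|\varepsilon_m\|$ on $\Omega$. By the mean value theorem,
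$$\xi_m^-(0)=d_m^-+z(e_1-e_2)+z'(e_3-e_2),\qquad z,z'\in[0.9,1.1],\tag{6.7}$$
and similarly for $\xi_m^+$. With (c), this gives
$$\xi_m^\pm(y)\ge d_m^\pm-CW(1+|j|)-C|y|.$$

Lemma 6.3 shows that $d_m^\pm\ge c\sqrt n(m/n)^{3/2}\omega(m/(2n))\ge0$. If $j\ge4$, then $h<m/(2n)<\eta$, and (6.2) yields $d_m^\pm\ge c2^{3j/2}$. Thus $\xi_m^\pm(y)\le0$ forces $2^j\le C(W+|y|)$. Moreover,
$$\sqrt n|H(0)|\le C\sqrt h\,W\sum_{2^j\le CW}2^{j/2}(1+|j|)\le C\sqrt h\,W^2.$$
This proves (d).

Finally, $2m_*/n<h$, so Lemma 6.3 and (2.3) give $d_{m_*}^-\le C$. By (6.7) there is a constant $C'$ such that, on $\Omega$, we have $\xi_{m_*}^-(0)\le-1$ whenever $\varepsilon_{m_*,2}>C'$ and $|\varepsilon_{m_*,i}|<1$ for $i\ne2$. The probability of this open set is bounded away from zero under the normal limits in part I. A subsequence argument gives (e). □

**LEMMA 6.8.** *Let $n^{-1/2}\le\tau\le1/4$, and let $G_+,G_-$ be random functions depending only on $V$. Suppose that on $\Omega$ they are Lipschitz on $[-2L,2L]$, with*
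$$|G_\pm(0)|\le\tau W^2,\qquad|G_\pm'(y)|\le\min\{\tau(W+|y|)^2,\,1/4\}.$$
*Then for every $\beta>0$, large $n$ and $0<t\le L$,*
$$\begin{aligned}&P\{Y+G_-(Y)\ge-t,\ Y+G_+(Y)\le t\}\\&\qquad\ge P\{|Y|\le t\}+\varphi(t)E1_\Omega\{G_-(-t)-G_+(t)\}-C_\beta\tau^2(1+t)^{-\beta}.\end{aligned}$$

**PROOF.** On $\Omega$ the maps $y\mapsto y+G_\pm(y)$ are increasing on $[-2L,2L]$, and their ranges contain $[-L,L]$. Let $y_\pm=\pm t+d_\pm$ solve $y+G_\pm(y)=\pm t$. By independence, the probability in question is at least $E1_\Omega\int_{y_-}^{y_+}f_Y$.

From $d_\pm=-G_\pm(y_\pm)$ we obtain
$$|d_\pm|\le\tfrac43|G_\pm(\pm t)|\le\min\{(W^2+t)/3,\ C\tau(W+t)^3\},\qquad|d_\pm+G_\pm(\pm t)|\le C\tau^2(W+t)^7.$$
Between $\pm t$ and $y_\pm$ we have $|f_Y'|\le C_kW^{2k}(1+t)^{-k}$ for every $k$. If $W^2\le t/2$, this follows from $|d_\pm|\le t/2$ and Lemma 6.4. Otherwise it follows from $|f_Y'|\le C$ and $1+t\le3W^2$.

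Taylor's formula, Lemma 6.4, the moment bounds on $W$ and $n^{-1/2}\le\tau$ now give
$$E1_\Omega\Big|\int_{\pm t}^{y_\pm}f_Y+\varphi(t)G_\pm(\pm t)\Big|\le C_\beta\tau^2(1+t)^{-\beta}.$$
Since $P(\Omega^c)\le n^{-1}(1+L)^{-\beta}$ for large $n$, the assertion follows. □

**LEMMA 6.9.** *For large $n$ and all $g\in\mathcal N_n(f)$, we have $h_n(g)\ge ch_n(f)$ and $|\kappa(g)-\kappa(f)|\le Cn^{-1/3}$.*

**PROOF.** The two distribution functions differ by at most $2\rho\le h/100$. Hence $g(\theta(g))=1+O(\rho)$ and $\kappa(g)=\kappa(f)+O(\rho)$. By (6.2), $\rho\le Cn^{-1/3}$.

The quantiles of $g$ of levels $q\pm h/8$ lie in $[-h/6,h/6]$. By concavity, the one-sided slopes of $\log g$ on this interval lie between its chord slopes over $[-h/3,-h/6]$ and $[h/6,h/3]$. These differ from the chord slopes of $\ell$ by at most $12\rho/h$.

Since $[-h/3,h/3]\subset[Q(q-h/2),Q(q+h/2)]$, the function $\omega_g$ belonging to $g$ satisfies
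$$\omega_g(h/8)\le C\{\omega(h/2)+\rho/h\}\le C(nh^3)^{-1/2}.$$
Therefore $n(ch)^3\omega_g(ch)^2\le1$ for small $c$. □

## 7. Concluding remarks

The theorems determine orders of magnitude. The proofs require small $\lambda$ and $\eta$ and very large $n$, and no claim is made for moderate sample sizes. Log-concavity is used in an essential way, and outside $\mathcal L$ the estimator need not be consistent.

The bound (4.3) is uniform over $\mathcal L$. Its optimality has been shown when $\kappa(f)$ is bounded away from zero, and, for squared error and equivariant estimators, when $\kappa(f)=0$. For densities that approach the Laplace case as $n$ grows, the factor $\kappa(f)^2$ may not be the best one. We have also not proved a lower bound matching (5.3) for intervals of random length.

It would be of interest to know whether the correction in (2.5) can be replaced by a suitably weighted step towards the quantile of the log-concave maximum likelihood estimator.

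## REFERENCES

BICKEL, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* **9** 1301–1309.

CAI, T. T. AND LOW, M. G. (2015). A framework for estimation of convex functions. *Statist. Sinica* **25** 423–456.

CAI, T. T., LOW, M. G. AND XIA, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Ann. Statist.* **41** 722–750.

CHAZAN, D., ZAKAI, M. AND ZIV, J. (1975). Improved lower bounds on signal parameter estimation. *IEEE Trans. Inform. Theory* **21** 90–93.

DÜMBGEN, L. AND RUFIBACH, K. (2009). Maximum likelihood estimation of a log-concave density and its distribution function: Basic properties and uniform consistency. *Bernoulli* **15** 40–68.

DÜMBGEN, L. AND WALTHER, G. (2008). Multiscale inference about a density. *Ann. Statist.* **36** 1758–1785.

FALK, M. (1984). Relative deficiency of kernel type estimators of quantiles. *Ann. Statist.* **12** 261–268.

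GOLUBEV, G. K. AND LEVIT, B. Y. (1996). On the second order minimax estimation of distribution functions. *Math. Methods Statist.* **5** 1–31.

HODGES, J. L. AND LEHMANN, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41** 783–801.

KELLY, R. E. (1989). Stochastic reduction of loss in estimating normal means by isotonic regression. *Ann. Statist.* **17** 937–940.

KIM, A. K. H., GUNTUBOYINA, A. AND SAMWORTH, R. J. (2018). Adaptation in log-concave density estimation. *Ann. Statist.* **46** 2279–2306.

LAHA, N. (2021). Adaptive estimation in symmetric location model under log-concavity constraint. arXiv:2105.04287.

LEE, C.-I. C. (1981). The quadratic loss of isotonic regression under normality. *Ann. Statist.* **9** 686–688.

PFANZAGL, J. (1975). Investigating the quantile of an unknown distribution. In *Statistical Methods in Biometry* (W. J. Ziegler, ed.) 111–126. Birkhäuser, Basel.

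REISS, R.-D. (1980). Estimation of quantiles in certain nonparametric models. *Ann. Statist.* **8** 87–105.

SHEATHER, S. J. AND MARRON, J. S. (1990). Kernel quantile estimators. *J. Amer. Statist. Assoc.* **85** 410–416.

WANG, Q. AND GAO, C. (2026). Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.
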